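\documentclass[3p,preprint]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\vspace{0.35cm}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Correlated Equilibria in Large Heterogeneous Games with Few Active Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study groups of individuals who carry independent, payoff-irrelevant types, and who see the types of all the others but not their own. Without communicating, each of them either stays out or claims a role in a finite game with positive payoffs. Nothing is earned unless every role attracts exactly a prescribed number of claimants. We ask which distributions of play arise in symmetric Nash equilibria, for suitably chosen types, when the group grows and the roles are filled with probability tending to one. If the share of the group that is needed to play vanishes, they are exactly the correlated equilibria of the game. Individuals who also see their own type obtain only the lotteries over Nash equilibria. The condition on the share is sharp: if it fails, some correlated equilibrium of some game is out of reach. If it holds and the game has at least four roles, every strict correlated equilibrium is approximated by equilibria that become strict, hence evolutionarily stable, under a small enough cost of claiming a role.
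\end{abstract}

\end{frontmatter}

\section{Introduction}

I\~{n}arra and Laruelle (2012), Barreira da Silva Rocha and Laruelle (2013) and Laruelle and Rocha (2022) analyze populations whose members bear a label, called a type, that has no effect on payoffs. Everybody can read the label of an opponent and nobody can read her own. In these heterogeneous games individuals meet in pairs, and labels have little scope: Laruelle and Rocha show that an equilibrium of a $2\times 2$ anti-coordination game treats opponents in at most three ways. They close by asking what would change if individuals knew their own type.

Here we answer this question for anti-coordination in large groups. A group must fill the roles of a finite game, which is played at a given number of tables. Each individual looks at the types of the others, and then either stays out or claims a role and chooses an action. One expects self-perception to help, since known labels are the usual way of allocating roles (Selten, 1980; Herold and Kuzmics, 2020). We find the opposite. Consider large groups that fill all roles with probability close to one. With self-perception they can play the lotteries over Nash equilibria, and nothing else. Without it they can play \emph{every correlated equilibrium} (Aumann, 1974), provided that the types are suitably chosen and that the tables take up a vanishing share of the group. Ignorance of one's own label then does all the work of a mediator.

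One may wonder whether so many bystanders are necessary. They are. If the tables take up a share of the group that does not vanish, there is a game with a correlated equilibrium that no choice of types can produce. Thus the lack of self-perception replaces a mediator in all games if and only if the share of active individuals tends to zero.

The known ways of dispensing with a mediator rely on messages among the players (Forges, 1990; B\'{a}r\'{a}ny, 1992; Gerardi, 2004), supplemented by cryptography when there are only two of them (Dodis, Halevi and Rabin, 2000). Mailath, Samuelson and Shaked (1997) obtain correlated equilibria from an exogenous pattern of matching. In our model there are no messages, the types are independent and identically distributed, and everybody uses the same strategy. The correlation is generated by who chooses to play.

Section 2 sets up the model. Section 3 states the results, including one on evolutionary stability, and Section 4 comments on them.

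\section{Heterogeneous games with $N$ individuals}

Let $G$ be a game with $K\geq 2$ roles. Role $i$ has a finite set of actions $A_{i}$ and a payoff function $u_{i}>0$ on $A=A_{1}\times \dots \times A_{K}$. A distribution $\mu$ on $A$ is a \textit{correlated equilibrium} if
\begin{equation}
\sum_{a_{-i}}\mu (a_{i},a_{-i})\left[ u_{i}(a_{i},a_{-i})-u_{i}(a_{i}^{\prime },a_{-i})\right] \geq 0\quad \text{for all } i \text{ and all } a_{i},a_{i}^{\prime }\in A_{i}.  \label{CE}
\end{equation}
It is \textit{strict} if the inequality is strict whenever $a_{i}$ has positive probability and $a_{i}^{\prime }\neq a_{i}$. A \textit{lottery over Nash equilibria} is a convex combination of the distributions induced by Nash equilibria of $G$.

A group of $N$ individuals faces $k$ tables, with $1\leq k\leq N/K$. Simultaneously, each individual either stays out or makes a \textit{claim} $(i,a_{i})$, which consists of a role and an action for that role. The group \textit{clears} if every role has exactly $k$ claimants. The claimants are then assigned to tables uniformly at random, one per role at each table, and receive their payoffs in $G$. Those who stay out receive $0$, and so does everybody if the group does not clear. With $N=K=2$ and one action per role, the claims form the anti-coordination game of Laruelle and Rocha (2022), their payoffs $y$ and $z$ being $u_{1}$ and $u_{2}$.

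There is a finite set of types $T$, with positive proportions $(x_{t})_{t\in T}$. The types of the $N$ individuals are drawn independently according to these proportions.\footnote{This is the limit of a large population. Finite populations are considered after Theorem \ref{ThStrict}.} The \textit{view} of an individual is the unordered list of the types of the other $N-1$ individuals. In particular, there are no names or positions on which to condition. A \textit{strategy} assigns a lottery over choices to each view, and individuals randomize independently. A \textit{symmetric equilibrium} is a strategy that is a best response at every view when all the others use it. In the variant \textit{with self-perception}, a strategy may also depend on the individual's own type.

The \textit{outcome} of a strategy is the distribution of the action profile at a random table, conditional on clearing. Fix the number of tables $k=k_{N}$ for each group size. A distribution $\mu$ on $A$ is \textit{attainable} if, for all large $N$, one can choose types, proportions and a symmetric equilibrium so that the probability of clearing tends to one and the outcome tends to $\mu$. Unless we say otherwise, individuals lack self-perception.

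\section{Symmetric Nash equilibria with $N$ individuals}

We begin with the benchmark in which individuals know their types. All proofs are collected in the Appendix.

\begin{theorem}
\label{ThAware}For any game $G$ and any sequence $(k_{N})$, a distribution is attainable with self-perception if and only if it is a lottery over Nash equilibria of $G$.
\end{theorem}

Without self-perception it is not obvious that anything is attainable. Given the types of the other $N-2$ individuals, the choices of any two individuals are independent and identically distributed. A pair therefore clears with probability at most $1/2$, whatever the types. Our first lemma shows that a large group can nevertheless single out exactly $k$ of its members.

Let $\mathcal{B}$ be a family of unordered lists. Call an entry of a list a \textit{delegate} if deleting it leaves a list in $\mathcal{B}$. Call a list \textit{sound} if it is not in $\mathcal{B}$ and has exactly $k$ delegates. Whether an entry is a delegate depends only on the other entries.

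\begin{lemma}
\label{LemCount}Fix an integer $L\geq 1$ and suppose that $k_{N}/N\rightarrow 0$. For each large $N$ there are a finite set $Z$, a distribution on $Z$ with rational probabilities, and a family $\mathcal{B}$ of lists of elements of $Z$, with the following property. Suppose that each of $N$ individuals independently, with probability $1/L$, contributes a random element of $Z$ to a list. Then the list is sound with probability tending to one.
\end{lemma}

The list is cut into parts, and each part corrects what the earlier ones have left undone. This idea comes from the covering constructions of Lenz et al. (2021) and Pikhurko (2025), which secure at least one delegate; see Gao et al. (2026) for an improvement. As in the hat puzzle of Ebert, Merkle and Vollmer (2003), errors are gathered in rare events in which almost everybody errs.

The second lemma supplies the private recommendations. It builds a random point in the plane over the field $\F_{p}$ out of independent numbers. For \emph{every} graph of a function through the point, there is an observer who misses one of the numbers, knows that the point lies on this graph, and has no idea where.

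\begin{lemma}
\label{LemCurves}Let $p$ be a prime and $J=p^{p}$. For $\xi =(\xi _{0},\dots ,\xi _{J-1})\in \F_{p}^{J}$ put $\alpha (\xi )=\xi _{0}+\dots +\xi _{J-1}$. There are a map $\beta :\F_{p}^{J}\rightarrow \F_{p}$ and sets $Y(f,j)\subseteq \F_{p}^{J}$, indexed by the functions $f:\F_{p}\rightarrow \F_{p}$ and by $j=0,\dots ,J-1$, such that:

\begin{enumerate}
\item for each $f$, the set $\{\xi :\beta (\xi )=f(\alpha (\xi ))\}$ is the disjoint union of $Y(f,0),\dots ,Y(f,J-1)$;

\item for each $j$, the sets $Y(f,j)$ are pairwise disjoint, and membership in them does not depend on $\xi _{j}$;

\item if $\xi$ is uniformly distributed, so is $(\alpha (\xi ),\beta (\xi ))$.
\end{enumerate}
\end{lemma}

The enumeration of polynomials in its proof is the known solution of the rotating table puzzle (Bar Yehuda, Etzion and Moran, 1993; see also Korsky, 2021). The two lemmas lead to our main result.

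\begin{theorem}
\label{ThMain}Suppose that $k_{N}/N\rightarrow 0$. For any game $G$, a distribution $\mu$ is attainable if and only if it is a correlated equilibrium of $G$. In that case the equilibria can be chosen so that the outcome is exactly $\mu$ for all large $N$.
\end{theorem}

In these equilibria the types divide the group into guilds, and each guild has $k$ delegates. An individual who sees a list in $\mathcal{B}$ cannot tell whether she belongs to that guild. But her choice matters only if she does, so she reasons like a pivotal voter (Feddersen and Pesendorfer, 1996). She then misses exactly one of the numbers $\xi _{j}$, to which her own type contributes. She claims a role when what she knows about the actions of the other roles is just what a mediator would have told her.

As an illustration, let $G$ be the hawk-dove game
\begin{equation*}
\begin{tabular}{c|cc}
& Dove & Hawk \\ \hline
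Dove & $7,7$ & $3,8$ \\
Hawk & $8,3$ & $1,1$
\end{tabular}
\end{equation*}
With self-perception, the highest attainable average payoff at a table is $17/3$, that of the mixed Nash equilibrium. Without it, the group can put probability $1/2$ on (Dove, Dove) and $1/4$ on each asymmetric profile, which yields $25/4$.

The equilibria of Theorem \ref{ThMain} are weak: those who stay out would lose nothing by claiming a role, and some individuals occasionally make claims that cannot succeed. Under further assumptions this can be avoided. Suppose that each claim costs $c>0$, whether or not the group clears. An equilibrium is \textit{strict} if it prescribes the unique best response at every view.

\begin{theorem}
\label{ThStrict}Suppose that $k_{N}/N\rightarrow 0$ and that either $K\geq 4$, or $K=3$ and $k_{N}\geq 2$. Let $\mu$ be a strict correlated equilibrium of $G$ and let $\varepsilon >0$. For each large $N$ there are types with rational proportions and a pure strategy such that:

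\begin{enumerate}
\item the group clears with probability at least $1-\varepsilon$, and the outcome is within $\varepsilon$ of $\mu$;

\item the strategy is a strict symmetric equilibrium for every cost $c>0$ below a threshold, which may depend on $N$ and $\varepsilon$.
\end{enumerate}
\end{theorem}

A strict equilibrium is defined by finitely many strict inequalities. These continue to hold when a small fraction of the population mutates, so the strategy is evolutionarily stable. They also continue to hold when the group is drawn without replacement from a large enough finite population, which is the sampling used by Laruelle and Rocha (2022). A game with two or three roles meets the assumption on $K$ once we add roles that have a single action.

The last theorem shows that the condition on the number of tables cannot be relaxed.

\begin{theorem}
\label{ThLimit}For every $K\geq 2$ and $\rho >0$ there is a game with $K$ roles that has a correlated equilibrium which is not attainable for any sequence with $\limsup k_{N}/N>\rho$.
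\end{theorem}

The reason is that replacements commute. When an active individual is replaced by a newcomer, the newcomer has the same view, while the other roles receive new recommendations. Replacing several individuals leads to the same group in whatever order it is done. If a fixed share of the group is active, many of these orders involve only active individuals. This forces short cycles among the recommendations, and some correlated equilibria have none.

\section{Discussion}

In the setting studied here, a large group with few tables can only enlarge its set of attainable distributions by losing self-perception. When everybody sees all types, the types are a public signal, and a public signal can only select among Nash equilibria. When each individual misses a single type, the group holds $N$ slightly different pieces of information. Theorem \ref{ThMain} shows that these suffice to imitate any mediator, as long as the group is free to choose who acts. Theorem \ref{ThLimit} shows how much of this freedom is needed.

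The labels need not be designed for the game. Suppose that each individual carries an independent uniform number in $[0,1]$. Any finite system of types can be read off these numbers, and if the others ignore the remaining information, nobody gains by using it. One kind of label thus serves for all games and all correlated equilibria.

Our results describe what equilibrium allows, and we do not propose them as a description of behavior. The groups and the sets of types in the proofs are enormous, and we use the fact that any miscoordination gives a payoff of zero. It would be interesting to know how small the group can be. We also leave open whether Theorem \ref{ThStrict} holds for two roles, or with a cost that stays fixed as $\varepsilon$ tends to zero.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{ThAware}]
Take a lottery over Nash equilibria and $N^{3}$ equally likely types, numbered consecutively. If two individuals share a type, everybody stays out. This has probability at most $1/N$. Otherwise the $k$ lowest types claim role 1, the next $k$ claim role 2, and so on up to role $K$, and the rest stay out. The claimants play a Nash equilibrium selected by the sum of all types modulo $N^{3}$. This sum is uniform, so the selection can be made to approach the given lottery. A lone claimant cannot clear the group, and any unilateral change of role or of participation prevents clearing. Hence this is an equilibrium.

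Conversely, take a symmetric equilibrium with self-perception and fix a profile of types. Each individual knows this profile up to a permutation of the others. Their choices are therefore independent and are mutual best responses. Suppose that they clear with probability $1-\eta$, where $\eta <1/(2K+1)$.

Let $X_{i}$ be the set of claimants of role $i$, and let $X_{i}^{\prime }$ be an independent copy. Form a third set by copying the membership of each individual from $X_{i}$ or from $X_{i}^{\prime }$, according to independent fair coins. It is distributed as $X_{i}$. If $X_{i}\neq X_{i}^{\prime }$, some coin affects its size, which then differs from $k$ with probability at least $1/2$. So $\Pr (X_{i}\neq X_{i}^{\prime })\leq 2\eta$, and some set $V_{i}$ satisfies $\Pr (X_{i}=V_{i})\geq 1-2\eta$.

The event $F=\{X_{i}=V_{i}\text{ for all }i\}$ has probability at least $1-2K\eta >\eta$. It therefore meets the event of clearing, so the sets $V_{i}$ are disjoint and of size $k$. Given $F$, the choices are still independent. A random table then plays a product distribution $\sigma =\sigma _{1}\otimes \dots \otimes \sigma _{K}$, where $\sigma _{i}$ is the average of the conditional mixed actions of the members of $V_{i}$. No member of $V_{i}$ gains by replacing all her claims to role $i$ by $(i,a_{i}^{\prime })$. Averaging over $V_{i}$, and writing $\bar{u}$ for the largest payoff, we get
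\begin{equation*}
u_{i}(a_{i}^{\prime },\sigma _{-i})-u_{i}(\sigma )\leq \frac{2K\eta }{1-2K\eta }\,\bar{u}.
\end{equation*}
By compactness, the distance from $\sigma$ to the set of Nash equilibria tends to zero with $\eta$, uniformly in $N$. The outcome at this profile is within $2K\eta$ of $\sigma$. Finally, if the overall probability of clearing tends to one, then $\eta$ tends to zero in probability. Any limit of outcomes thus lies in the closed convex set of lotteries over Nash equilibria.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemCount}]
Let $R=\lceil N^{1/7}\rceil$ and $q=\lceil N^{20/21}\rceil$. An element of $Z$ consists of a \textit{window} $l\in \{0,\dots ,R\}$ and an independent uniform \textit{tag} in $\{0,\dots ,q-1\}$. Window $0$ has probability $1/2$ and every other window has probability $1/(2R)$. Sums of tags are reduced modulo $q$ to $\{0,\dots ,q-1\}$.

For any list we define quotas $d_{l}$ and marked entries, one window after another. An entry in window $l$ is \textit{marked} if the sum of the tags of the other entries in that window is less than $d_{l}$. The first quota is
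\begin{equation*}
d_{0}=\left\lfloor 2Lq\max (k-N^{2/3},0)/N\right\rfloor .
\end{equation*}
For $1\leq l\leq R+1$, let $\Delta _{l}$ be $k$ minus the number of marked entries in windows $0,\dots ,l-1$. Put $d_{l}=\Delta _{l}$ if $0\leq \Delta _{l}\leq 2N^{2/3}$, and $d_{l}=0$ otherwise. For large $N$ all quotas are less than $q$. Let $\mathcal{B}$ consist of the lists in which, for some $l\leq R$, the sum of all tags in window $l$ is less than $d_{l}$.

Let $s_{l}$ be the size of window $l$ in the random list. By Chebyshev's inequality, with probability tending to one,
\begin{equation*}
\left\vert s_{0}-\frac{N}{2L}\right\vert \leq N^{3/5}\quad \text{and}\quad \frac{N}{4LR}\leq s_{l}\leq \frac{N}{LR}\text{ for all }l\geq 1.
\end{equation*}
We condition on such sizes. Then $\delta _{l}=s_{l}/q$ is of order $N^{-2/21}$ for $l\geq 1$.

\textit{The delegates are the marked entries.} The sum of each window is uniform. Except with probability $2Lk/N+O(RN^{2/3}/q)=o(1)$, the sum of window $0$ is at least $d_{0}$ and all other sums exceed $2N^{2/3}$. In that case the list is not in $\mathcal{B}$. If we delete an entry of window $l$, the quota $d_{l}$ is unchanged, and the sums of the other windows remain at least as large as any quota they can have. So the shorter list is in $\mathcal{B}$ exactly when the entry was marked.

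\textit{There are $k$ marked entries.} Given the earlier windows, each entry of window $l$ is marked with probability $d_{l}/q$. These events are pairwise independent: once the remaining tags are fixed, the mark of each of two entries depends only on the tag of the other.

If $k\leq N^{2/3}$, then $\Delta _{1}=k$. Otherwise the number of marks in window $0$ has mean $k-N^{2/3}+O(N^{3/5})$ and variance at most $N$. In both cases $0\leq \Delta _{1}\leq 2N^{2/3}$ with probability tending to one.

Now let $l\geq 1$, condition on the earlier windows, and let $m$ be the number of marks in window $l$. If $d_{l}=0$, then $m=0$ and $d_{l+1}=0$. If $d_{l}=d\geq 1$, then $\E[m]=\delta _{l}d$ and $\E[m(m-1)]\leq \delta _{l}^{2}d^{2}$. Hence $\Pr (m>d)\leq \delta _{l}^{2}$. Moreover,
\begin{equation*}
d_{l+1}=\max (d-m,0)\leq d-m+\frac{m(m-1)}{d},\quad \text{so that}\quad \E[d_{l+1}]\leq (1-\delta _{l}+\delta _{l}^{2})\,d.
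\end{equation*}
The probability that some window $l\geq 1$ has more than $d_{l}$ marks is thus $O(RN^{-4/21})=O(N^{-1/21})$. Also $\E[d_{R+1}]\leq 2N^{2/3}\exp (-\frac{1}{2}\sum_{l\geq 1}\delta _{l})$, which tends to zero because the sum is of order $N^{1/21}$. With probability tending to one we therefore have $\Delta _{l}=d_{l}$ for all $l\geq 1$ and $d_{R+1}=0$. Then exactly $k$ entries are marked.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemCurves}]
For $1\leq l\leq J-1$, let $e(l)\leq p-1$ be the exponent of $p$ in the integer $l$. With the convention $0^{0}=1$, define for $j=0,\dots ,J-1$
\begin{equation*}
\Phi _{j}(X)=\sum_{l=1}^{j}(X-\xi _{0}-\dots -\xi _{l-1})^{e(l)}\quad \text{and}\quad r_{j}=\sum_{l=j+1}^{J-1}(\xi _{l}+\dots +\xi _{J-1})^{e(l)}.
\end{equation*}
Neither the polynomial $\Phi _{j}$ nor the number $r_{j}$ depends on $\xi _{j}$. Put $\beta =r_{0}$. Then
\begin{equation}
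\beta =\Phi _{j}(\alpha )+r_{j}\quad \text{for every }j.  \label{Split}
\end{equation}

For every $\xi$, the polynomials $\Phi _{0},\dots ,\Phi _{J-1}$ are distinct. Indeed, take $j<j^{\prime }$ and let $e$ be the largest value of $e(l)$ for $j<l\leq j^{\prime }$. The integers that attain it are consecutive multiples of $p^{e}$, and none is a multiple of $p^{e+1}$. Their number lies between $1$ and $p-1$, and it is the coefficient of $X^{e}$ in $\Phi _{j^{\prime }}-\Phi _{j}$. We thus have $p^{p}$ distinct polynomials of degree less than $p$. They represent every function $\F_{p}\rightarrow \F_{p}$ exactly once.

Let $Y(f,j)=\{\xi :\Phi _{j}=f\text{ and }r_{j}=0\}$. Property 2 is immediate. Given $\xi$ and $f$, exactly one $j$ has $\Phi _{j}=f$, and by (\ref{Split}) this $j$ has $r_{j}=0$ if and only if $\beta =f(\alpha )$. This is property 1.

On each nonempty $Y(f,j)$ the coordinate $\xi _{j}$ is free, so $\alpha$ is uniform there. Hence all points on the graph of any $f$ are equally likely values of $(\alpha ,\beta )$. Any two points with different first coordinates lie on a common graph, and property 3 follows.
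\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}]
Let $\nu$ be the outcome of a symmetric equilibrium that clears with probability $\gamma >0$. An individual who replaces the claim $(i,a_{i})$ by $(i,a_{i}^{\prime })$ at every view does not affect clearing. Her expected loss is $\gamma k/N$ times the left-hand side of (\ref{CE}) for $\nu$. So $\nu$ is a correlated equilibrium, and so is any limit of outcomes.

Now let $\mu$ be a correlated equilibrium and let $0<\varepsilon <1$. For all large $N$ we construct an equilibrium with outcome $\mu$ that clears with probability at least $(1-\varepsilon )^{4}$. Letting $\varepsilon$ decrease slowly with $N$ then gives the theorem.

\textit{Step 1: labels and graphs.} For $a$ in the support of $\mu$, choose positive integers $n_{a}$, with sum $M$, such that
\begin{equation*}
\lambda =\min_{a}\frac{n_{a}}{M\mu (a)}\geq 1-\varepsilon .
\end{equation*}
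By Dirichlet's theorem there is a prime $p>1/\varepsilon$ with $p\equiv 1 \pmod{M!}$. Split the nonzero elements of $\F_{p}$ into blocks of size $M$. Give each such element $b$ a label $\psi (b)\in A$, so that every block uses the label $a$ exactly $n_{a}$ times. An \textit{$i$-cell} is a nonempty set consisting of all the elements of one block whose labels have a given $i$-th component.

To an $i$-cell $\{b_{0},\dots ,b_{d-1}\}$ associate the $d$ functions
\begin{equation*}
f_{s}(x)=b_{(x+s)\bmod d},\qquad x\in \{0,\dots ,p-1\},\quad s=0,\dots ,d-1.
\end{equation*}
Let $\mathcal{F}_{i}$ be the set of the functions obtained from all $i$-cells. For $f\in \mathcal{F}_{i}$, let $a_{i}(f)$ be the $i$-th component of the labels in its cell. Since $d$ divides $p-1$, we have:

\begin{itemize}
\item[(a)] A point $(\alpha ,\beta )$ lies on the graph of exactly one $f\in \mathcal{F}_{i}$ if $\beta \neq 0$, and of none if $\beta =0$.

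\item[(b)] On the nonzero arguments, each $f\in \mathcal{F}_{i}$ takes all the values in its cell equally often.
\end{itemize}

For $\beta \neq 0$ and $a=\psi (\beta )$, put $\theta (0,\beta )=0$, and $\theta (\alpha ,\beta )=\lambda M\mu (a)/n_{a}$ if $\alpha \neq 0$. These numbers lie in $[0,1]$.

\textit{Step 2: types and strategy.} There are $L=KJ+1$ \textit{guilds}: one for each pair $(i,j)$ with $1\leq i\leq K$ and $0\leq j<J=p^{p}$, and a \textit{veto guild}. Take $Z$ and $\mathcal{B}$ from Lemma \ref{LemCount}. A type has three independent components: a uniform guild, a random element of $Z$, and a uniform \textit{digit} in $\F_{p}$. The list of a guild is formed by the $Z$-components of its members. Let $\xi _{j}$ be the sum of the digits of all members of the guilds $(1,j),\dots ,(K,j)$.

A profile of types is \textit{regular} if all $L$ lists are sound. For large $N$ this has probability at least $1-\varepsilon$. Regularity does not involve the digits and makes every guild nonempty. So $\xi$ is uniform given regularity.

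An individual is \textit{called} by a guild if, in her view, the list of that guild is in $\mathcal{B}$ and all other lists are sound. She then sees exactly one unsound list. The strategy is as follows, where all quantities are computed from the view.

\begin{enumerate}
\item If she is called by guild $(i,j)$ and $\xi \in Y(f,j)$ for some $f\in \mathcal{F}_{i}$, she claims $(i,a_{i}(f))$.

\item If she is called by the veto guild and $\beta \neq 0$, she claims role 1 with probability $1-\theta (\alpha ,\beta )^{1/k}$.

\item If she sees two or more unsound lists, she claims role 1.
\end{enumerate}

In all other cases she stays out. The action attached to the claims in rules 2 and 3 is arbitrary.

\textit{Step 3: irregular profiles.} Each individual sees every list as it is, except that of her own guild. If three or more lists are unsound, all $N\geq k+2$ individuals follow rule 3. If one or two are unsound, at least three guilds have sound lists. Each of their $3k\geq k+2$ delegates sees her own guild's list in $\mathcal{B}$, sees a second unsound list, and follows rule 3. So in an irregular profile every individual faces more than $k$ other claimants of role 1. She receives $0$ whatever she does. We may therefore condition on regularity, both for the outcome and for the incentives.

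\textit{Step 4: the outcome.} In a regular profile nobody follows rule 3, and those called by a guild are exactly its $k$ delegates. The delegates of $(i,j)$ compute all coordinates of $\xi$ other than $\xi _{j}$ correctly. They therefore decide correctly whether $\xi \in Y(f,j)$. The delegates of the veto guild compute all of $\xi$ correctly.

If $\beta =0$, nobody makes a claim. If $\beta \neq 0$, then by (a) and Lemma \ref{LemCurves}, for each role $i$ the delegates of exactly one guild claim it under rule 1. Their action is the $i$-th component of $\psi (\beta )$. The group then clears if and only if no veto delegate makes a claim, which has probability $\theta (\alpha ,\beta )$. The point $(\alpha ,\beta )$ is uniform. Given regularity, the probability of clearing with a profile $a$ in the support of $\mu$ is thus
\begin{equation*}
\left( 1-\frac{1}{p}\right) ^{2}\frac{n_{a}}{M}\cdot \frac{\lambda M\mu (a)}{n_{a}}=\left( 1-\frac{1}{p}\right) ^{2}\lambda \,\mu (a).
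\end{equation*}
So the outcome is $\mu$, and the group clears with probability at least $(1-\varepsilon )^{4}$.

\textit{Step 5: incentives.} Take a view that occurs in some regular profile. Suppose first that rule 1 prescribes no claim. In each regular profile with this view, either nobody else makes a claim, or every role has at least $k$ other claimants. All choices give $0$, so the prescribed one is optimal.

Suppose next that the individual is called by $(i,j)$ and that rule 1 prescribes $(i,a_{i})$, with $a_{i}=a_{i}(f)$. Staying out or claiming another role gives $0$. Given her view and regularity, she belongs to guild $(i,j)$ and her digit is uniform. Hence $\xi _{j}$ is uniform, $\alpha$ is uniform, and $\beta =f(\alpha )$. By (b), the probability that the group clears and the other roles play $a_{-i}$ is proportional to $n_{a}\cdot \lambda M\mu (a)/n_{a}$, that is, to $\mu (a_{i},a_{-i})$. By (\ref{CE}), the action $a_{i}$ is optimal in role $i$, and it gives a positive expected payoff.
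\end{proof}

\begin{proof}[Proof of Theorem \ref{ThStrict}]
Use the construction above, with $n_{a}/M$ close to $\mu (a)$ and $p$ large. Delete rules 2 and 3, and apply rule 1 only at views that occur in some regular profile.

Suppose that in an irregular profile somebody is called by guild $g$. Then the list of $g$ is truly unsound. Indeed, if she is not a member of $g$ she sees this list as it is, and if she is a member all other lists are truly sound. Moreover, only the list of $g$ and that of her own guild can be unsound. So in an irregular profile at most two guilds call anybody, and at most two roles are claimed. The other roles lack at least $(K-2)k\geq 2$ claimants. The group does not clear, even after a unilateral deviation.

In a regular profile the group clears exactly when $\beta \neq 0$, and the outcome gives probability $n_{a}/M$ to $a$. This proves the first assertion.

At a view where the strategy prescribes staying out, any claim fails for sure and yields $-c<0$. Consider a view where it prescribes $(i,a_{i})$. A claim to another role yields $-c$. The profile is regular with positive probability, and a claim to role $i$ succeeds exactly in that event. Given success, (b) shows that the distribution of $a_{-i}$ is within $1/p$ of the one proportional to $n_{(a_{i},a_{-i})}$. Since $\mu$ is strict, $a_{i}$ is the unique best action when $n_{a}/M$ is close enough to $\mu (a)$ and $p$ is large enough. Its expected payoff before the cost is positive. There are finitely many views, so for small $c$ the claim is strictly better than staying out at all such views.
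\end{proof}

\begin{proof}[Proof of Theorem \ref{ThLimit}]
We may assume $\rho <1$. Since $r^{r}/(r!)^{2}$ decreases faster than any geometric sequence, we can choose integers $r\geq 2$ and then $D\geq 3$ such that
\begin{equation}
\frac{r^{r}}{(r!)^{2}}+4^{3r}\,\frac{2}{D}<\left( \frac{\rho }{2}\right) ^{r+1}.  \label{Choice}
\end{equation}
There are finite $D$-regular graphs whose shortest cycle is arbitrarily long (Erd\H{o}s and Sachs, 1963). Passing to the bipartite double cover, we obtain a $D$-regular bipartite graph $H$ with no cycle of length at most $2r$.

In the game $G$, roles 1 and 2 correspond to the two sides of $H$. Each names a vertex on its side, and may also bet on the vertex named by the other. The payoff is $2$ without a bet, $1+D/2$ with a correct bet, and $1$ with a wrong bet. Any further role has one action and payoff $1$. Let $\mu$ be uniform on the edges of $H$, with no bets. A bet then yields at most $3/2$ on average, so $\mu$ is a correlated equilibrium.

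Suppose that $\mu$ is attainable for a sequence with $\limsup k_{N}/N>\rho$. For every $\varepsilon >0$ there is then a symmetric equilibrium, with $N\geq 2r/\rho$ and $k\geq \rho N$, that clears with probability at least $1-\varepsilon$ and whose outcome gives probability at least $1-\varepsilon$ to the support of $\mu$.

\textit{Step 1: routes.} Draw independent types for a pool of individuals formed by a set $S_{0}$ of size $N-1$ and a disjoint set $V$ of size $r$. Fix $W\subseteq S_{0}$ of size $r$. For every set $S$ of $N-1$ individuals in the pool, draw a choice $\chi (S)$ from the equilibrium strategy at the view formed by their types. These draws are independent given the types. In any set $E$ of $N$ individuals, giving each member $v$ the choice $\chi (E-v)$ reproduces equilibrium play.

A \textit{route} is an ordering $w_{1},\dots ,w_{r}$ of $W$ together with an ordering $v_{1},\dots ,v_{r}$ of $V$. It visits the sets $S_{j}=S_{j-1}-w_{j}+v_{j}$. There are $(r!)^{2}$ routes. They all have the same first set and the same last set, and together they visit at most $4^{r}$ sets. A route is \textit{alternating} if $\chi (S_{j})$ claims role 1 for even $j$ and role 2 for odd $j$.

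\textit{Step 2: many routes alternate on average.} Fix a route, and let $\pi _{j}$ be the probability that $\chi (S_{0}),\dots ,\chi (S_{j})$ claim the required roles. By symmetry, $\pi _{0}\geq \rho (1-\varepsilon )$. Consider the event that the route alternates up to $j-1$ and that the group $S_{j-1}+v_{j}$ clears. It has probability at least $\pi _{j-1}-\varepsilon$. It is invariant under permutations of the $N-j$ members of $S_{0}\setminus \{w_{1},\dots ,w_{j-1}\}$. On this event, at least $k-j\geq \rho N/2$ of these members claim, in that group, the role required at step $j$. The choice of $w_{j}$ in that group is $\chi (S_{j})$. Therefore $\pi _{j}\geq (\rho /2)(\pi _{j-1}-\varepsilon )$, and the expected fraction of alternating routes is
\begin{equation}
\pi _{r}\geq \left( \frac{\rho }{2}\right) ^{r+1}-(r+1)\varepsilon .  \label{Lower}
\end{equation}

\textit{Step 3: two unlikely events.} Call two sets $S$ and $S^{\prime }=S-w+v$ \textit{opposed} if one of $\chi (S)$ and $\chi (S^{\prime })$ claims role 1 and the other claims role 2. These are the choices of $v$ and $w$ in the group $S+v$.

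Such a pair is \textit{bad} if it is opposed and either $S+v$ does not clear, or the two choices are not an edge of $H$ without bets. Given that the group clears and that the pair is opposed, the two choices are distributed as those of roles 1 and 2 at a random table. So a given pair is bad with probability at most $2\varepsilon$.

Next take $S$, $S^{\prime }=S-w+v$ and $S^{\prime \prime }=S-w^{\prime }+v^{\prime }$, with $w\neq w^{\prime }$ in $S$ and $v\neq v^{\prime }$ outside $S$. This triple is \textit{bad} if $\chi (S)$ contains no bet, $S+v$ clears, both $S^{\prime }$ and $S^{\prime \prime }$ are opposed to $S$, and $\chi (S^{\prime })$ and $\chi (S^{\prime \prime })$ name the same vertex. We show that this has probability at most $2/D$.

Condition on the types in $S+v^{\prime }$ and on $\chi (S)$ and $\chi (S^{\prime \prime })$. Suppose that $\chi (S)$ contains no bet, that $S^{\prime \prime }$ is opposed to $S$, and that $\chi (S^{\prime \prime })$ names the vertex $z$. The choices of the other members of $S+v$ then have the same distribution as they have given the view of $v$. As $\chi (S)$ is a best response, adding a bet on $z$ does not pay. So the probability that $S+v$ clears and that the opponent of $v$ names $z$ is at most $2/D$. This opponent is uniform among $k$ claimants. After removing the conditioning, the expected number of $w\in S-w^{\prime }$ that make the triple bad is therefore at most $2k/D$. By symmetry, each of these $N-2\geq k$ individuals does so with the same probability, which gives the bound.

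Except with probability $4^{3r}(2\varepsilon +2/D)$, there is thus no bad pair and no bad triple among the sets visited by routes.

\textit{Step 4: few routes alternate outside these events.} Suppose that there is no such pair or triple. The vertices named along an alternating route form a walk of length $r$ in $H$, because no pair is bad. This walk never returns to the vertex it has just left, since otherwise $(S_{j},S_{j+1},S_{j-1})$ would be a bad triple. All these walks have the same ends, and $H$ has no cycle of length at most $2r$. Hence they all coincide.

Take two alternating routes that agree in their first $j-1$ steps. They name the same vertex at step $j$. Since no triple is bad, their $j$-th steps $(w,v)$ and $(w^{\prime },v^{\prime })$ satisfy $w=w^{\prime }$ or $v=v^{\prime }$. A subset of $W\times V$ in which any two elements share a component lies in one row or one column, so it has at most $r$ elements. There are therefore at most $r^{r}$ alternating routes. Together with (\ref{Lower}), this gives
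\begin{equation*}
\left( \frac{\rho }{2}\right) ^{r+1}-(r+1)\varepsilon \leq \frac{r^{r}}{(r!)^{2}}+4^{3r}\left( 2\varepsilon +\frac{2}{D}\right) ,
\end{equation*}
which contradicts (\ref{Choice}) for small $\varepsilon$.
\end{proof}

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aumann, R.J. (1974). Subjectivity and correlation in randomized strategies. \textit{Journal of Mathematical Economics} 1, 67--96.

Bar Yehuda, R., Etzion, T., Moran, S. (1993). Rotating-table games and derivatives of words. \textit{Theoretical Computer Science} 108, 311--329.

B\'{a}r\'{a}ny, I. (1992). Fair distribution protocols or how the players replace fortune. \textit{Mathematics of Operations Research} 17, 327--340.

Barreira da Silva Rocha, A., Laruelle, A. (2013). Evolution of cooperation in the snowdrift game with heterogeneous population. \textit{Advances in Complex Systems} 16, 1350036.

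Dodis, Y., Halevi, S., Rabin, T. (2000). A cryptographic solution to a game theoretic problem. \textit{Advances in Cryptology, CRYPTO 2000}, 112--130.

Ebert, T., Merkle, W., Vollmer, H. (2003). On the autoreducibility of random sequences. \textit{SIAM Journal on Computing} 32, 1542--1569.

Erd\H{o}s, P., Sachs, H. (1963). Regul\"{a}re Graphen gegebener Taillenweite mit minimaler Knotenzahl. \textit{Wissenschaftliche Zeitschrift der Martin-Luther-Universit\"{a}t Halle-Wittenberg} 12, 251--257.

Feddersen, T.J., Pesendorfer, W. (1996). The swing voter's curse. \textit{American Economic Review} 86, 408--424.

Forges, F. (1990). Universal mechanisms. \textit{Econometrica} 58, 1341--1364.

Gao, J., Kuang, P., Pikhurko, O., Wang, Y. (2026). An improved bound on the minimum size of Tur\'{a}n $(r+1,r)$-systems. arXiv:2608.23967.

Gerardi, D. (2004). Unmediated communication in games with complete and incomplete information. \textit{Journal of Economic Theory} 114, 104--131.

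Herold, F., Kuzmics, C. (2020). The evolution of taking roles. \textit{Journal of Economic Behavior and Organization} 174, 38--63.

I\~{n}arra, E., Laruelle, A. (2012). Artificial distinction and real discrimination. \textit{Journal of Theoretical Biology} 305, 110--117.

Korsky, S. (2021). Permutations of counters on a table. arXiv:2112.04965.

Laruelle, A., Rocha, A. (2022). Discrimination in heterogeneous games. arXiv:2206.05087.

Lenz, A., Rashtchian, C., Siegel, P.H., Yaakobi, E. (2021). Covering codes using insertions or deletions. \textit{IEEE Transactions on Information Theory} 67, 3376--3388.

Mailath, G.J., Samuelson, L., Shaked, A. (1997). Correlated equilibria and local interactions. \textit{Economic Theory} 9, 551--556.

Pikhurko, O. (2025). Constructions of Tur\'{a}n systems that are tight up to a multiplicative constant. \textit{Advances in Mathematics} 464, 110148.

Selten, R. (1980). A note on evolutionarily stable strategies in asymmetric animal conflicts. \textit{Journal of Theoretical Biology} 84, 93--101.

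\endgroup

\end{document}
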